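\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,dsfont}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\bt}{\boldsymbol{\theta}}

\title{Training Depth-$d$ Alternating Layered Circuits on Arbitrary Inputs
Takes $4^{d\pm o(d)}$ Copies Until About $d^2$ Copies Are Measured Jointly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating layered variational circuits with local costs can be trained from classical shadows of their input. The guarantee of Basheer, Feng, Ferrie and Li uses a number of copies that grows as $16^d$ with the depth $d$. We study how far this can be lowered by a device that measures $k$ copies at a time, adaptively, and keeps only classical information between measurements. Consider general two-qubit gates, a single-qubit Pauli cost, worst-case mixed inputs, and a fixed error of at most $1/4$. We prove that the optimal number of copies is $4^{d\pm o(d)}$ for every $k=o(d^2/\log^3 d)$, including $k=1$. It falls to $O(d^2\log d)$ once that many copies can be measured together. Joint measurements therefore do not improve the exponent until $k$ is within polylogarithmic factors of the number of parameters in a light cone. The lower bound is unconditional, and it holds for a quantum autoencoder whose input is promised to be perfectly compressible by one qubit. The upper bounds count copies and make no claim about running time.
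\end{abstract}

\section{Introduction}

A variational quantum algorithm (VQA) with a quantum input $\rho$ searches for parameters $\bt$ that maximize
\begin{equation}\label{eq:f}
f_{\rho,O}(\bt)=\tr\big(O\,U(\bt)\rho\,U(\bt)^\dagger\big),
\end{equation}
where $U(\bt)$ is a parameterized circuit and $O$ is an observable. When $\rho$ comes from an experiment or an expensive computation, the number of copies consumed is a central cost of the search.

\citet{Basheer2022} introduced Alternating Layered Shadow Optimization (ALSO) for the case where $U(\bt)$ is a one-dimensional brickwork circuit of depth $d$ and $O$ is a sum of single-qubit terms. Each term sees only a light cone of $2d$ input qubits, so one collection of classical shadows can serve many function evaluations. For a single term of unit norm, their Theorem~2 estimates $C$ prescribed values of \eqref{eq:f} to error $\epsilon$ from $O(16^d\log(C)/\epsilon^2)$ copies.

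A light cone contains only $d(d+1)/2$ gates, so the size of the model does not explain the factor $16^d$. Indeed, general shadow tomography removes the exponential by measuring many copies jointly \citep{Aaronson2018}. One might hope that a few copies at a time are enough. If all gates are Clifford gates and $O$ is a Pauli operator, the observables in question are Pauli strings, and two copies at a time already bring the cost down to a polynomial \citep{Huang2021,Chen2024}.

We show that this hope fails for the full ansatz. A \emph{$k$-copy protocol} may apply any measurement to $k$ fresh copies, record the outcome, and choose its next measurement accordingly. Both ALSO and standard VQA training have $k=1$. Suppose that the bricks range over all two-qubit unitaries, $O$ is Pauli $Z$ on one qubit, and $1/d\le\epsilon\le1/4$. The number of copies needed to find $\epsilon$-optimal parameters for an arbitrary input has two regimes (Corollary~\ref{cor:main}).

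\begin{enumerate}
\item \emph{No gain in the exponent below the threshold.} If
\[
k=o\!\left(\frac{d^2}{\epsilon^2\log(1/\epsilon)\log^3 d}\right),
\]
then $4^{d-o(d)}$ copies are necessary. Non-adaptive single-copy Clifford measurements already achieve $4^{d+o(d)}$.

\item \emph{One measurement above the threshold.} A single joint measurement of $O(d^2\log(d)/\epsilon^2)$ copies suffices. This is optimal among all protocols up to $\operatorname{polylog}(d)$ factors.
\end{enumerate}

For example, take $n$ qubits, $d=\log_2 n$ and fixed $\epsilon$. The factor $n^4$ in the ALSO bound can be lowered to $n^{2+o(1)}$. It cannot be lowered to $n^{1.99}$ until the device measures $(\log n)^{2-o(1)}$ copies together, and $(\log n)^{2+o(1)}$ jointly measured copies complete the whole task.

The main new ingredient is a family of light-cone observables whose tensor moments of high order, up to nearly $d^2$, have operator norm $2^{-d^2/\operatorname{polylog}(d)}$. We apply it to the quantum autoencoder and to prescribed lists of function evaluations. For suitable lists, the two regimes are separated by only a constant factor in $k$.

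\section{Related Works}

ALSO builds on the classical shadows of \citet{Huang2020}. A later protocol based on shallow shadows treats more general ansatzes when the observable has small Frobenius norm \citep{Basheer2023}. Both measure one copy at a time. With unrestricted measurements, a near-best choice among $C$ observables can be found by threshold search, which uses $O(\log^2(C)/\epsilon^2)$ copies per threshold \citep{Badescu2021}. See also the dimension-free shadow tomography of \citet{Jeronimo2026}. Applied to a net of our circuits, that threshold search measures about $d^4$ copies together. To reach $d^2$ we prove a selection lemma with a single factor of $\log C$. It combines the recovery theorem of \citet{Fawzi2015} with a chain-rule argument in the style of \citet{Brandao2013}, and we make no priority claim for it.

The case $k=1$ of our lower bound is essentially known. Every non-identity Pauli string on the light cone is realized by the ansatz, and \citet{Chen2021a} prove that detecting a hidden Pauli string on $m$ qubits takes $\Omega(2^m)$ single-copy measurements. Those instances become easy at $k=2$.

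For larger $k$, the closest work is the replica hierarchy of \citet{Chen2021b}. For each $k$ it gives a property that needs exponentially many $k$-copy measurements, but only one measurement on $\operatorname{poly}(k,n)$ copies. Further few-copy lower bounds concern Pauli observables \citep{Chen2024} and displacement operators \citep{King2024}. \citet{Ye2025} and \citet{Noller2025} obtain exponential separations between consecutive values of $k$, for tasks tailored to those values. From this literature we take the planted states $(\one+\alpha W)/2^n$, the expansion over subsets of copies, and the likelihood-ratio treatment of adaptivity. The additional difficulty here is that $W$ must fit in one light cone. It has only $O(d^2)$ nearest-neighbor gates, yet it must resist measurements on nearly $d^2$ copies with no loss in the exponent.

Replacing a Haar-random unitary by a unitary design does not achieve this. A $t$-design on $\Theta(d)$ qubits needs about $td$ gates, up to logarithms \citep{Brandao2016}, so a light cone holds such designs only up to order about $d$. We use small-bias functions instead, built by the isolation method \citep{Valiant1986,Naor1993}. We apply them as phases in two complementary bases, a device familiar from \citet{Nakata2017}.

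\section{Background}

This section fixes the model and states the published results that we use.

\subsection{Preliminaries}

We write $\log$ for the base-two logarithm, $\|\cdot\|$ for the operator norm, and $\ntr$ for the trace divided by the dimension. The letters $X,Z,H$ denote the Pauli and Hadamard gates. For $a\in\mathbb F_2^b$ we put $X^a=X^{a_1}\otimes\dots\otimes X^{a_b}$, and likewise for $Z^a$. All implied constants are absolute, and $o(\cdot)$ refers to $d\to\infty$.

We need two facts about exact, ancilla-free circuits on a line of $m$ qubits. Every invertible linear map of $\mathbb F_2^m$ has a nearest-neighbor CNOT circuit of depth $O(m)$ \citep{Kutin2007}. The Fourier transform over $\mathbb Z_{2^m}$ also has nearest-neighbor depth $O(m)$ \citep{Fowler2004}.

\subsection{The ansatz and the training problem}

Let $d\ge4$ and let $n\ge2d$ be even. Index the qubits by integers modulo $n$. The circuit $U(\bt)$ has $d$ layers of independently parameterized two-qubit bricks. For $0\le u<d$, layer $d-u$ acts on the pairs $(u+2i,u+2i+1)$. The bricks are \emph{universal} if each can be set to any two-qubit unitary, up to a phase. Our lower bounds assume universal bricks. Our upper bounds hold for any choice of brick.

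Put $W_O(\bt)=U(\bt)^\dagger O\,U(\bt)$, so that $f_{\rho,O}(\bt)=\tr(W_O(\bt)\rho)$. If $O$ acts on qubit $i$, then $W_O(\bt)$ acts on $2d$ consecutive qubits, all within distance $d$ of $i$ \citep[Lemma~1]{Basheer2022}. It depends on $d(d+1)/2$ bricks. These qubits and bricks form the \emph{light cone} of $i$.

A \emph{$k$-copy protocol} proceeds in rounds. In each round it applies a positive operator-valued measure (POVM) to at most $k$ fresh copies of $\rho$. The POVM may depend on all earlier outcomes, and no quantum system is kept between rounds. Computation and classical memory are unrestricted, and random choices can be absorbed into the POVMs. We write sums over outcomes, to be read as integrals for continuous POVMs.

A protocol \emph{$\epsilon$-trains} the ansatz for $O$ if, for every $n$-qubit state $\rho$, its output $\hat\bt$ satisfies
\[
f_{\rho,O}(\hat\bt)\ge\sup_{\bt}f_{\rho,O}(\bt)-\epsilon
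\]
with probability at least $2/3$. The gap $\sup_{\bt} f_{\rho,O}(\bt)-f_{\rho,O}(\hat\bt)$ is its \emph{regret}.

\subsection{Classical shadows and recovery maps}

\begin{theorem}[\citealp{Huang2020}]\label{th:shadows}
Let $W_1,\dots,W_C$ be observables on $m$ qubits with $\tr W_c^2\le\beta$, where $\beta\ge1$, and let $\epsilon,\delta\in(0,1)$. Independent random Clifford measurements on $O(\beta\log(2C/\delta)/\epsilon^2)$ copies of $\rho$ estimate every $\tr(W_c\rho)$ to error $\epsilon$, with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[\citealp{Fawzi2015}]\label{th:recovery}
For every state $\omega_{YBA}$ on finite-dimensional systems there is a channel $\mathcal R$ from $B$ to $YB$ such that
\[
\|\omega_{YBA}-\mathcal R(\omega_{BA})\|_1\le2\sqrt{I(Y:A\,|\,B)_\omega},
\]
where the conditional mutual information is measured in nats.
\end{theorem}

This form of Theorem~\ref{th:recovery} follows from the original fidelity bound $I\ge-\ln F^2$ and the inequality $\|\cdot\|_1\le2\sqrt{1-F^2}$.

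\section{Training With Few-Copy Measurements}

We first build the hard observables. We then prove two general lemmas, one for each regime, and finally choose the parameters.

\subsection{A hard family inside the ansatz}

Fix integers $b,\tau\ge1$ and put $q=2^b$. For each $m\in\{1,\dots,b\}$ and $u\in\{1,\dots,6b\tau\}$, independently draw a uniform invertible affine map $\pi_{m,u}$ of $\mathbb F_2^b$ and a uniform angle $\beta_{m,u}\in[0,2\pi)$. Let $K_{m,u}$ be the set of $x$ for which the first $m$ bits of $\pi_{m,u}(x)$ all equal $1$. Define
\begin{equation}\label{eq:g}
g(x)=\sum_{m,u}\beta_{m,u}\,\mathbf 1[x\in K_{m,u}],
\qquad
e^{ig}=\sum_x e^{ig(x)}\ket x\!\bra x .
\end{equation}

\begin{lemma}\label{le:phases}
The random function $g$ has the following properties.
\begin{enumerate}
\item[(a)] If $c:\mathbb F_2^b\to\mathbb Z$ has between $1$ and $q/2$ points in its support, then
\[
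0\le\E\exp\Big(i\sum_xc(x)g(x)\Big)\le q^{-\tau}.
\]
\item[(b)] Up to a global phase, $e^{ig}$ has an exact ancilla-free nearest-neighbor circuit of depth $O(\tau b^3)$. So does its controlled version, with the control placed next to the first qubit.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Averaging over the angles turns the expectation into the probability that $\sum_{x\in K_{m,u}}c(x)=0$ for all $m,u$. Let $s$ be the size of the support of $c$, and choose $m$ with $2s\le2^m<4s$. Then $1\le m\le b$.

A uniform invertible affine map sends two distinct points to a uniform pair of distinct points. So a given point lies in $K_{m,u}$ with probability $2^{-m}$, and two given points both do so with probability at most $4^{-m}$. The set $K_{m,u}$ therefore contains exactly one point of the support with probability at least
\[
s2^{-m}-s(s-1)4^{-m}\ge s2^{-m}(1-s2^{-m})\ge\tfrac18 .
\]
In that event the sum of $c$ over $K_{m,u}$ is nonzero. By independence over $u$, the expectation is at most $(7/8)^{6b\tau}\le2^{-b\tau}$.

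(b) There are $6b^2\tau$ terms in \eqref{eq:g}, so it suffices to implement each in depth $O(b)$. We apply $\pi_{m,u}$, give the phase $e^{i\beta_{m,u}}$ to the all-ones state of the first $m$ qubits, and undo $\pi_{m,u}$. In the controlled version the middle step includes the control qubit. The affine maps have depth $O(b)$.

For the middle step we use a phase-gradient identity \citep[cf.][]{Gidney2015}. Read $m$ adjacent qubits as an integer $y\in\{0,\dots,2^m-1\}$. The unitary $G_\varphi=\sum_ye^{i\varphi y}\ket y\!\bra y$ is a product of single-qubit gates. The shift $\Sigma\ket y=\ket{y+1\bmod2^m}$ is the conjugate of $G_{2\pi/2^m}$ by the Fourier transform, so it has depth $O(m)$. For $\varphi=\beta/2^m$,
\[
\Sigma^\dagger G_{-\varphi}\Sigma\,G_\varphi
=e^{-i\varphi}\exp\big(i\beta\ket{1^m}\!\bra{1^m}\big),
\]
as one checks on basis states. This is the required gate.
\end{proof}

Let $h$ be an independent copy of $g$. On a \emph{block} of one flag qubit followed by $b$ data qubits, define
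\begin{equation}\label{eq:B}
V=H^{\otimes b}e^{ih},\qquad
A=V^\dagger e^{ig}V,\qquad
B=\ket0\!\bra1\otimes A+\ket1\!\bra0\otimes A^\dagger .
\end{equation}
The operator $B$ is a traceless Hermitian unitary. The next lemma is the key estimate. Its range of $j$ is limited only by $q$, and may far exceed the number of gates in $B$.

\begin{lemma}\label{le:moments}
For every integer $j$ with $1\le j\le q/8$,
\[
\big\|\E B^{\otimes2j}\big\|\le(8j^2/q)^{\min\{j,\tau\}} .
\]
\end{lemma}

\begin{proof}
Put $t=\min\{j,\tau\}$ and $\eta=q^{-\tau}\le q^{-t}$. Grouping the flags gives
\[
B^{\otimes2j}=\sum_{z\in\{0,1\}^{2j}}\ket z\!\bra{\bar z}\otimes\bigotimes_{v=1}^{2j}A^{s_v},
\qquad s_v=(-1)^{z_v},
\]
where $\bar z$ is the complement of $z$. Multiplying by $X$ on every flag makes this block diagonal. It therefore suffices to bound, for each sign pattern $s$, the norm of
\[
\E\bigotimes_vA^{s_v}=\E_h\Big[(V^\dagger)^{\otimes2j}D_s\,V^{\otimes2j}\Big],
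\qquad D_s=\E_g\bigotimes_ve^{is_vg}.
\]

\emph{The average over $g$.} The matrix $D_s$ is diagonal. Its entry at $(x_1,\dots,x_{2j})$ is the expectation in Lemma~\ref{le:phases}(a) for $c=\sum_vs_v\delta_{x_v}$, where $\delta_x$ is the indicator function of $x$. If $c\ne0$, the entry lies in $[0,\eta]$. If $c=0$, the entry is $1$, and the indices split into $j$ pairs $\{v,v'\}$ with $x_v=x_{v'}$.

Let $\mathcal M$ be the set of partial matchings obtained by repeating the following step $t$ times: match the smallest unmatched index with some other unmatched index. Then $|\mathcal M|\le(2j)^t$, and every perfect matching contains a member of $\mathcal M$. With $\Pi=\sum_x\ket{x,x}\!\bra{x,x}$ we get
\[
0\preceq D_s\preceq\eta\one+\sum_{\mathsf m\in\mathcal M}\ \prod_{\{v,v'\}\in\mathsf m}\Pi_{v,v'} .
\]
Conjugating by $V^{\otimes2j}$ and averaging preserve this order, and $V$ cancels on the unmatched registers. Hence
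\begin{equation}\label{eq:N}
\Big\|\E\bigotimes_vA^{s_v}\Big\|\le\eta+(2j)^t\|N\|,
\qquad
N=\E_h\Big[(V^\dagger)^{\otimes2t}\,\Pi^{\otimes t}\,V^{\otimes2t}\Big].
\end{equation}

\emph{The average over $h$.} Since $\Pi=q^{-1}\sum_aZ^a\otimes Z^a$, the Hadamard gates turn $\Pi$ into $q^{-1}\sum_aX^a\otimes X^a$. Consider the column of $N$ indexed by $(x_1,y_1,\dots,x_t,y_t)$. It has one possibly nonzero entry for each $(a_1,\dots,a_t)\in(\mathbb F_2^b)^t$, namely
\[
q^{-t}\,\E\exp\Big(i\sum_xc(x)h(x)\Big),
\qquad
c=\sum_{v=1}^t\big(\delta_{x_v}+\delta_{y_v}-\delta_{x_v+a_v}-\delta_{y_v+a_v}\big).
\]
If $c=0$, then every $x_v+a_v$ belongs to $\{x_1,y_1,\dots,x_t,y_t\}$. This happens for at most $(2t)^t$ tuples. For any other tuple, $c$ has at most $4t\le q/2$ points in its support, so the entry lies in $[0,q^{-t}\eta]$. The norm of a Hermitian matrix is at most its largest absolute column sum. Thus $\|N\|\le\eta+(2t/q)^t$.

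The right-hand side of the inequality in \eqref{eq:N} is now at most
\[
\frac{1+(2j)^t+(4jt)^t}{q^t}\le\frac{2(4jt)^t}{q^t}\le\Big(\frac{8j^2}{q}\Big)^t. \qedhere
\]
\end{proof}

We place many independent blocks side by side. Their moment bounds multiply, while their circuits run in parallel.

\begin{lemma}\label{le:embed}
Suppose the bricks are universal. There is an integer $L=O(\tau b^3)$ with the following property. Let $r\ge1$ satisfy $r(b+1)\le2(d-L)$, and place $r$ consecutive blocks within the qubits $-(d-L)+1,\dots,d-L$. For any operators $B_1,\dots,B_r$ of the form \eqref{eq:B} on these blocks, there is $\bt$ with
\[
W_{Z_0}(\bt)=B_1\otimes\dots\otimes B_r\otimes\one .
\]
\end{lemma}

\begin{proof}
On one block, let $\Gamma$ apply $V$ to the data, then $e^{ig}$ controlled by the flag, then $H$ to the flag. Direct multiplication gives $B=\Gamma^\dagger(Z\otimes\one)\Gamma$. By Lemma~\ref{le:phases}(b), $\Gamma$ has nearest-neighbor depth $O(\tau b^3)$. Any nearest-neighbor layer fits in two layers of bricks. So the first $L=O(\tau b^3)$ layers can apply $\Gamma_1\otimes\dots\otimes\Gamma_r$.

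The remaining layers must conjugate the product of the $Z$ operators on the flags to $Z_0$. For $u=d-L-1,\dots,1$, suppose that before layer $d-u$ we have a non-identity product of $Z$ operators supported in $\{-u,\dots,u+1\}$. That layer contains the disjoint bricks $(-u,-u+1)$ and $(u,u+1)$. A SWAP sends $Z\otimes\one$ to $\one\otimes Z$, and a CNOT sends $Z\otimes Z$ to $\one\otimes Z$. Using these gates, their mirror images, or the identity, we clear both end qubits and keep a non-identity product of $Z$ operators. The brick $(0,1)$ of the last layer sends what remains to $Z_0$. All other bricks are set to the identity.
\end{proof}

\subsection{Method}

The first lemma converts moment bounds into a bound on every adaptive protocol. We let the protocol output any traceless observable of norm at most one, whether or not the ansatz realizes it.

\begin{lemma}\label{le:adaptive}
Let $W$ be a random traceless Hermitian unitary on $n$ qubits, and put $\mu_j=\|\E W^{\otimes2j}\|$. Let $0<\alpha\le1$, let $J\ge6k\alpha^2$ be an integer, and define
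\begin{equation}\label{eq:gamma}
\rho_W=\frac{\one+\alpha W}{2^n},
\qquad
\gamma=\sum_{j=1}^J\binom kj\alpha^j\sqrt{\mu_j}+2^{-J/2}.
\end{equation}
Suppose a $k$-copy protocol uses at most $T$ copies of $\rho_W$ and outputs a traceless observable $\widehat W$ with $\|\widehat W\|\le1$. Then
\[
\E\,\tr(\widehat W\rho_W)\le6\gamma\sqrt{T+1}.
\]
\end{lemma}

\begin{proof}
\emph{One round.} Let $\{M_y\}$ be a POVM on $k$ copies with nonzero effects, and put $\sigma_y=M_y/\tr M_y$. On the maximally mixed input, outcome $y$ has probability $p(y)=\ntr M_y$. On $\rho_W$ it has probability $p(y)(1+\xi)$, where
\[
\xi=\tr(\sigma_y\Xi),
\qquad
\Xi=\sum_{\emptyset\ne R\subseteq\{1,\dots,k\}}\alpha^{|R|}W^R,
\]
and $W^R$ applies $W$ to each copy in $R$. Draw $y\sim p$ independently of $W$. For each fixed $W$ the mean of $\xi$ is $\ntr\,\Xi=0$. We claim that $\E\xi^2\le\gamma^2$.

If $|R|=j$, then for every $y$,
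\[
\E_W\big[\tr(\sigma_yW^R)^2\big]=\tr\big((\sigma_y\otimes\sigma_y)\,\E[W^R\otimes W^R]\big)\le\mu_j .
\]
Let $\Xi_>$ be the part of $\Xi$ with $|R|>J$. The operators $W^R$ are orthonormal for the normalized trace. So for each fixed $W$,
\[
\sum_yp(y)\tr(\sigma_y\Xi_>)^2\le\sum_yp(y)\tr(\sigma_y\Xi_>^2)=\ntr\,\Xi_>^2=\sum_{j>J}\binom kj\alpha^{2j}\le2^{-J}.
\]
The last step uses $\binom kj\alpha^{2j}\le(ek\alpha^2/j)^j\le2^{-j}$ for $j>J$. The triangle inequality in $L^2$ proves the claim.

\emph{Many rounds.} Pad the protocol to $T$ rounds of exactly $k$ copies, ignoring the added copies. Append one round that measures $\{(\one\pm\widehat W)/2\}$ on a fresh copy. Let $P_W$ and $P_0$ be the laws of the transcript on $\rho_W$ and on the maximally mixed state. Their ratio is $\Lambda=\prod_{t=1}^{T+1}(1+\xi_t)$.

Draw the transcript from $P_0$, independently of $W$. The POVM in round $t$ is then independent of $W$, so $\E\xi_t^2\le\gamma^2$. Also, $\xi_t$ has mean zero given $W$ and the earlier outcomes. With $\zeta=\gamma\sqrt{T+1}$, it follows that
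\[
\E\Big(\sum_t\xi_t\Big)^2=\sum_t\E\xi_t^2\le\zeta^2 .
\]
We also have the pointwise bound
\[
\max\{1-\Lambda,0\}\le\Big|\sum_t\xi_t\Big|+4\sum_t\xi_t^2 .
\]
If some $\xi_t<-1/2$, this holds because the right side exceeds $1$. Otherwise it follows from $1-\Lambda\le-\ln\Lambda$ and $\ln(1+\xi_t)\ge\xi_t-\xi_t^2$. Taking expectations, the total variation distance satisfies
\[
\E_W\,\mathrm{TV}(P_W,P_0)\le\min\{1,\zeta+4\zeta^2\}\le3\zeta .
\]
The final $\pm1$ outcome has mean zero under $P_0$, because $\widehat W$ is traceless. Under $P_W$ its mean is the expectation of $\tr(\widehat W\rho_W)$. The two means differ by at most $2\,\mathrm{TV}(P_W,P_0)$.
\end{proof}

The second lemma shows what one large measurement can do.

\begin{lemma}\label{le:select}
Let $W_1,\dots,W_C$ be observables of norm at most one on a finite-dimensional system. For every $k\ge1$ there is a POVM on $k$ copies whose outcome $\hat c$ satisfies, for every state $\rho$,
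\[
\E\,\tr(W_{\hat c}\,\rho)\ge\max_c\tr(W_c\rho)-2\sqrt{(\ln C)/k}.
\]
\end{lemma}

\begin{proof}
First let $\rho$ be drawn from a known, finitely supported prior. Let $c(\rho)$ be a maximizing index, and consider
\[
\omega_{YA_1\dots A_k}=\E_\rho\big[\ket{c(\rho)}\!\bra{c(\rho)}\otimes\rho^{\otimes k}\big].
\]
Since $Y$ is classical, the chain rule gives
\[
\sum_{t=1}^kI(Y:A_t\,|\,A_{<t})=I(Y:A_1\dots A_k)\le\ln C .
\]
Some term is at most $(\ln C)/k$. For that $t$, Theorem~\ref{th:recovery} gives a channel $\mathcal R$ from $A_{<t}$ to $YA_{<t}$ such that
\[
\omega'=\E_\rho\big[\mathcal R(\rho^{\otimes(t-1)})\otimes\rho\big]
\]
is within $2\sqrt{(\ln C)/k}$ of $\omega_{YA_1\dots A_t}$ in trace norm.

Our measurement applies $\mathcal R$ to the first $t-1$ copies and reads $Y$. The observable $\sum_c\ket c\!\bra c\otimes W_c$ on $YA_t$ has norm at most one. Its expectation is $\E\max_c\tr(W_c\rho)$ in $\omega$ and $\E\,\tr(W_{\hat c}\rho)$ in $\omega'$. This proves the bound on average over the prior.

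The expected regret is affine in the POVM, and the $C$-outcome POVMs on $k$ copies form a compact convex set. By the minimax theorem, for any finite set of states there is a POVM that satisfies the bound for each of them. The bound for one state is a closed condition on the POVM. Compactness gives a POVM that works for all states.
\end{proof}

\subsection{Sample complexity}

We now prove the lower bound. It shows that a protocol with too few copies obtains almost no correlation with the input.

\begin{theorem}\label{th:lower}
There is an absolute constant $c_0$ with the following property. Suppose the bricks are universal, $k\ge1$ and $1/d\le\alpha\le1$. Put
\[
\Delta=c_0\left(\frac d{\log d}+\frac{k\alpha^2\log(2/\alpha)\log^3d}{d}\right).
\]
There is a distribution of parameters $\bt^*$ such that the input $\rho=(\one+\alpha W_{Z_0}(\bt^*))/2^n$ is hard in the following sense. If a $k$-copy protocol uses at most $T\ge1$ copies and outputs a traceless observable $\widehat W$ of norm at most one, then
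\[
\E\,\tr(\widehat W\rho)\le\sqrt{T/4^{\,d-\Delta}} .
\]
\end{theorem}

\begin{proof}
The claim is trivial if $\Delta\ge d$. By taking $c_0$ large, we may therefore assume that $d$ exceeds any fixed constant and that
\begin{equation}\label{eq:range}
k\alpha^2\log(2/\alpha)\log^3d\le d^2/c_0 .
\end{equation}
In particular $k\alpha^2\le d^2$ and $k\le d^4$. Set
\[
J=\lceil6k\alpha^2\rceil+2d,\qquad
b=\lceil\log(64J^4)\rceil,\qquad
\tau=2+\Big\lceil\frac{4J\log(2/\alpha)}d\Big\rceil .
\]
Since $2d\le J\le9d^2$, we have $b=\Theta(\log d)$. The depth in Lemma~\ref{le:embed} is
\[
L=O(\tau b^3)=O\Big(\log^4d+\frac{k\alpha^2\log(2/\alpha)\log^3d}d\Big),
\]
which is at most $d/4$ by \eqref{eq:range}. Put
\[
r=\Big\lfloor\frac{2(d-L)}{b+1}\Big\rfloor=O(d/\log d),
\qquad Q=q^r=2^{br}.
\]
Then $2d-2L-(b+1)-r\le br\le2d$, and so $2^d\le Q\le4^d$.

Draw $B_1,\dots,B_r$ independently as in \eqref{eq:B}. Let $\bt^*$ be given by Lemma~\ref{le:embed}, and put $W=W_{Z_0}(\bt^*)$. Independence and multiplicativity of the operator norm give $\mu_j=\|\E B^{\otimes2j}\|^r$. For $j\le J$ we have $8j^2\le\sqrt q$, so Lemma~\ref{le:moments} yields
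\[
\sqrt{\mu_1}\le8^{r/2}Q^{-1/2},
\qquad
\sqrt{\mu_j}\le Q^{-\min\{j,\tau\}/4}.
\]
We also note that
\begin{equation}\label{eq:count}
\sum_{j=1}^J\binom kj\alpha^j\le\alpha^{-J}(1+\alpha^2)^k\le\alpha^{-J}e^{J/6}\le(2/\alpha)^J .
\end{equation}

The contributions to $\gamma$ in \eqref{eq:gamma} are bounded as follows.
\begin{itemize}
\item The term $j=1$ is at most $k\,8^{r/2}Q^{-1/2}$.
\item The terms with $2\le j\le\tau$ sum to at most $\sum_{j\ge2}(kQ^{-1/4})^j\le2k^2Q^{-1/2}$, because $kQ^{-1/4}\le d^42^{-d/4}\le1/2$.
\item By \eqref{eq:count}, the terms with $\tau<j\le J$ sum to at most $(2/\alpha)^JQ^{-\tau/4}$. This is at most $Q^{-1/2}$, because $Q^{(\tau-2)/4}\ge2^{d(\tau-2)/4}\ge(2/\alpha)^J$.
\item The last term satisfies $2^{-J/2}\le2^{-d}\le Q^{-1/2}$.
\end{itemize}
Therefore
\begin{equation}\label{eq:final}
\gamma\le\big(k\,8^{r/2}+2k^2+2\big)Q^{-1/2}\le2^{-d+L+O(d/\log d)} .
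\end{equation}
Lemma~\ref{le:adaptive} completes the proof for large enough $c_0$.
\end{proof}

The upper bounds extend to sums of single-qubit terms, with no dependence on $n$ or on the number of terms.

\begin{theorem}\label{th:upper}
Let $O=\sum_iO_i$, where $O_i$ acts on qubit $i$ and $\sum_i\|O_i\|\le1$. Let $0<\epsilon\le1/2$. For any choice of brick, the ansatz can be $\epsilon$-trained by either of the following:
\begin{enumerate}
\item[(a)] non-adaptive single-copy measurements on $O\big(4^dd^3\log(d/\epsilon)/\epsilon^2\big)$ copies;
\item[(b)] one joint measurement on $O\big(d^2\log(d/\epsilon)/\epsilon^3\big)$ copies.
\end{enumerate}
If $O$ has a single term, $\epsilon^3$ can be replaced by $\epsilon^2$ in (b).
\end{theorem}

\begin{proof}
By Markov's inequality and rescaling $\epsilon$, it suffices to obtain expected regret $O(\epsilon)$. Restrict each brick to an $(\epsilon/d^2)$-net, in operator norm, of its possible values. A volume bound in $\mathbb C^{4\times4}$ gives such a net with at most $(3d^2/\epsilon)^{32}$ points. A light cone has at most $d^2$ bricks, so rounding changes $W_{O_i}(\bt)$ by at most $2\epsilon\|O_i\|$. The restriction thus lowers the optimum by at most $2\epsilon$.

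(a) Each light cone meets at most $4d$ others. Greedy coloring splits the cones into $4d+1$ classes of disjoint cones, and the cones in one class can be measured on the same copies. On each cone with $O_i\ne0$, apply Theorem~\ref{th:shadows} to the observables $W_{O_i}(\bt)/\|O_i\|$ with $\bt$ in the net. Here $\beta=4^d$, $\log C=O(d^2\log(d/\epsilon))$, and we take $\delta=\epsilon$. Clip the estimates to $[-1,1]$.

The largest error in term $i$ over the net then has expectation at most $3\epsilon\|O_i\|$. So a maximizer of the estimated sum has expected regret at most $6\epsilon$ relative to the net.

(b) For a single term, apply Lemma~\ref{le:select} with $\ln C=O(d^2\log(d/\epsilon))$.

For a sum, put $p=\lceil d/\epsilon\rceil$. If $n<2p$, treat the ring as one piece. Otherwise cut it into arcs with lengths in $[p,2p)$, and discard each term whose light cone leaves its arc. At most $2d$ terms per arc are discarded. Averaging over rotations of the ring shows that some choice of cuts discards total norm at most $2d/p\le2\epsilon$.

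Different pieces now involve disjoint qubits and disjoint bricks, and each has at most $pd$ bricks. Apply Lemma~\ref{le:select} to all pieces in parallel on the same $k$ copies, dividing the cost of each piece by the sum of the norms of its terms. These weights sum to at most one. The total expected regret is
\[
O\Big(\epsilon+\sqrt{pd\log(d/\epsilon)/k}\Big),
\]
which is $O(\epsilon)$ for the stated $k$.
\end{proof}

\begin{corollary}\label{cor:main}
Suppose the bricks are universal, $O=Z_0$ and $1/d\le\epsilon\le1/4$. Let $T_k$ be the least positive integer $T$ such that some $k$-copy protocol $\epsilon$-trains the ansatz with at most $T$ copies. Put $k_-=d^2/(\epsilon^2\log(1/\epsilon)\log^3d)$. Then, as $d\to\infty$:
\begin{enumerate}
\item[(a)] $T_k=4^{d\pm o(d)}$ whenever $k=o(k_-)$;
\item[(b)] there is $k_+=O(d^2\log(d)/\epsilon^2)$ such that $T_k\le k_+$ for all $k\ge k_+$;
\item[(c)] $T_k=\Omega(k_-)$ for all $k$.
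\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are given by Theorem~\ref{th:upper}. For the lower bounds, use Theorem~\ref{th:lower} with $\alpha=4\epsilon$. On its inputs,
\[
f_{\rho,Z_0}(\bt)=\alpha\,\ntr\big(W_{Z_0}(\bt)W_{Z_0}(\bt^*)\big)\in[-\alpha,\alpha],
\]
and the value $\alpha$ is attained at $\bt^*$. A protocol that $\epsilon$-trains the ansatz therefore achieves an expected value of at least $\frac23(\alpha-\epsilon)-\frac13\alpha=\frac23\epsilon$. Taking $\widehat W=W_{Z_0}(\hat\bt)$ gives
\begin{equation}\label{eq:Tk}
T_k\ge\tfrac49\,\epsilon^2\,4^{d-\Delta}.
\end{equation}
If $k=o(k_-)$, then $\Delta=o(d)$, which proves (a).

For (c), a protocol that uses $T$ copies in total is a $T$-copy protocol. Suppose $T\le ck_-$ for a small constant $c$. With $k=T$ we then have $\Delta\le d/2$ for large $d$, and \eqref{eq:Tk} gives $T\ge\frac49\,2^d/d^2$. This contradicts $T\le d^4$.
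\end{proof}

\section{Applications}

We give two consequences in settings considered by \citet{Basheer2022}. In both, the bricks are universal.

\subsection{Quantum autoencoder}

A quantum autoencoder receives unlabeled samples from an ensemble of states. It looks for a circuit that leaves some designated qubits in the state $\ket0$, so that they can be discarded. If only qubit $0$ is to be discarded and $\rho$ is the average state of the ensemble, the cost is
\[
1-f_{\rho,\ket0\bra0}(\bt)=\tfrac12\big(1-f_{\rho,Z_0}(\bt)\big).
\]

\begin{corollary}
Fix $0<\delta<1$ and let $k=o(d^2/\log^3d)$. For every $k$-copy protocol that uses at most $4^{(1-\delta)d}$ samples, there is an ensemble of depth-$d$ pure states with optimal cost $0$ on which the protocol has expected cost at least $\frac12-2^{-\delta d+o(d)}$.
\end{corollary}

\begin{proof}
Take $\alpha=1$ in Theorem~\ref{th:lower}. The input is the uniform mixture of the states $U(\bt^*)^\dagger\ket x$ over bit strings with $x_0=0$, so $\bt^*$ has cost $0$. On average over $\bt^*$, the expected value of $f_{\rho,Z_0}(\hat\bt)$ is at most $2^{-\delta d+o(d)}$. Hence this bound holds for some $\bt^*$.
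\end{proof}

Theorem~\ref{th:lower} allows any traceless $\widehat W$ of norm at most one. The conclusion therefore persists if the protocol may output a unitary encoder of unlimited depth on the $n$ qubits.

\subsection{A prescribed list of function evaluations}

The ALSO guarantee concerns $C$ prescribed parameter choices. In this setting we can locate the transition up to a constant factor.

\begin{corollary}
Let $d\le k=o(d^2/\log^3d)$. For all large $d$ there is a list of $C=2^{72k}$ parameter choices with the following property. Consider selecting, for an arbitrary input $\rho$ and with probability at least $2/3$, an entry whose value of $f_{\rho,Z_0}$ is within $1/4$ of the best entry. Every $k$-copy protocol needs $4^{d-o(d)}$ copies for this task, whereas one joint measurement on $O(k)$ copies solves it.
\end{corollary}

\begin{proof}
The upper bound follows from Lemma~\ref{le:select} and Markov's inequality.

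For the lower bound, take the distribution in Theorem~\ref{th:lower} with $\alpha=1$, so that $J=6k+2d$. Draw $C$ independent parameter choices from it. Let $W_1,\dots,W_C$ be their observables, restricted to the light cone.

We use the matrix Hoeffding inequality \citep[Theorem~1.3]{Tropp2012}. For $C$ independent centered Hermitian matrices of dimension $D$ and norm at most $2$, it bounds by $2De^{-Cs^2/32}$ the probability that their average has norm at least $s$. Apply it to $W_c^{\otimes2j}-\E W^{\otimes2j}$ with $s=C^{-1/4}$ and $D\le2^{4dJ}$. For large $d$ we have $2J\,2^{4dJ}e^{-\sqrt C/32}<1$. So some list satisfies
\[
\Big\|\frac1C\sum_cW_c^{\otimes2j}\Big\|\le\mu_j+C^{-1/4}
\qquad\text{for all }j\le J .
\]

Replace the original distribution by the uniform distribution on this list. By \eqref{eq:count}, this increases $\gamma$ by at most
\[
2^JC^{-1/8}=2^{2d-3k}\le2^{-d}.
\]
By \eqref{eq:final} we still have $\gamma\le2^{-d+o(d)}$. A successful selection has expected value at least $\frac23\cdot\frac34-\frac13=\frac16$ on these inputs. Lemma~\ref{le:adaptive} now gives the claim.
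\end{proof}

Estimating all $C$ values to error $1/8$ solves the selection task. So for this list, no $k$-copy protocol can provide the guarantee of \citet[Theorem~2]{Basheer2022}, with error $1/8$ and failure probability $1/3$, from fewer than $4^{d-o(d)}$ copies.

\section{Conclusion and Future direction}

For universal bricks and arbitrary inputs, the base $16$ in the ALSO bound can be lowered to $4$ by single-copy Clifford measurements. At fixed error, no $k$-copy protocol lowers it further until $k$ is nearly $d^2$. At $k=O(d^2\log d)$, one measurement is enough.

Several questions remain open. At fixed error, our two thresholds for the full ansatz differ by a factor of order $\log^4d$. The measurement in Lemma~\ref{le:select} is only shown to exist, and we give no efficient circuit for it. Our hard inputs are highly mixed and our hard cost has one term, so pure inputs, costs averaged over all qubits, and restricted bricks may behave differently. Finally, the lower bound does not cover devices that carry a quantum register from one round to the next. It would be interesting to know whether a persistent register of $O(d)$ qubits permits training from $\operatorname{poly}(d)$ copies.

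\end{document}
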